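# A THREE-POINT PROOF OF THE SHARP SCALAR RECONSTRUCTION RATE UNDER LIPSCHITZ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scalar bottleneck can reconstruct a uniform point of $[0,1]^d$, $d\ge2$, with small mean squared error only if the encoder and decoder have a large Lipschitz product $\Lambda$. Anonymous (2026) showed that the optimal error has order $\Lambda^{-2/(d+1)}$, using isoperimetry, sets of finite perimeter, and the coarea formula. We give a short elementary proof of the full theorem. Among three independent inputs, one has its code between the codes of the other two. The intermediate value theorem and one union bound turn this observation into the lower bound. For the upper bound, the encoder stores $d-1$ rounded coordinates as the digits of an integer and adds the last coordinate unrounded. Both maps are ReLU networks with one hidden layer, and all constants are explicit.

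## 1 INTRODUCTION

A multimodal predictor can compress its inputs one at a time or combine them first. Anonymous (2026) proved that these choices lead to different risk exponents under a common latent dimension and Lipschitz budget. That separation rests on the paper's main result, its Theorem 5, which determines how accurately a uniform point of the cube can be recovered from one real number.

The qualitative obstruction is elementary. A continuous real function on a triangle takes a middle value at one of the three vertices, and it takes that value again on the opposite side. Two distant inputs therefore share a code, and one of them is reconstructed badly. A single bad input says nothing about average error, however. The existing proof obtains an average bound by measuring entire level sets of the encoder. We show that it is enough to choose the triangle at random.

We simplify both halves of the proof. **First**, we derive the sharp lower bound from the intermediate value theorem, Markov's inequality, and the volume of a box. One computation covers every encoder, decoder, and budget. **Second**, we obtain the matching upper bound from a sum of one-dimensional staircases, whose Lipschitz constant can be read from its formula. Appendices A.1 and A.2 contain the whole proof and use no result of Anonymous (2026).

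## 2 Relation to Existing Theory

Theorem 1 and Corollary 3 below are Theorems 5 and 6 of Anonymous (2026), whose Appendix C is the only earlier proof we know. Its lower bound starts from the relative isoperimetric inequality on the cube and deduces a weighted estimate on reduced boundaries of sets of finite perimeter. It integrates that estimate between two encoder quantiles by the coarea formula, and then bounds the volume near the decoder curve. Constant maps, zero risk, large risk, and coinciding quantiles are treated separately. We keep the idea of counting volume with small balls along a curve and dispense with the other steps.

The triangle argument in the introduction is the opening proposition of Landweber et al. (2016), who use it to show that continuous real functions on $\mathbb{R}^d$ have fibers of arbitrarily large diameter. Our contribution is a randomized, quantitative form that gives the sharp mean squared rate. We also use the fact that a fixed convex combination of two independent uniform points has density at most $2^d$. This device is familiar from elementary proofs of the Poincaré inequality on convex domains.

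The upper bound of Anonymous (2026) orders $n^d$ cells along a reflected path and controls the ordering by induction. It checks a Lipschitz condition between all cell cores, extends the encoder by a minimum over the cells, and realizes that minimum as a network. We keep its scales, cells of width $n^{-1}$ and transitions of width about $n^{-3}$, but need neither the path nor the extension. The ingredients of our replacement are known. Park et al. (2021) concatenate quantized coordinates into one scalar with a ReLU encoder. Weighted sums of staircases also appear in a Gaussian experiment of Anonymous (2026, Appendix I.1). Letting the code vary continuously along parallel segments is an idea from analog source–channel coding (Shannon, 1949; see also Floor & Ramstad, 2009). We observe that their combination already has the optimal Lipschitz cost.

## 3 Reconstruction Risks and Lipschitz Budgets

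Let $Q_d=[0,1]^d$ and $\rho(t)=\max\{t,0\}$. Norms, distances, and Lipschitz constants are Euclidean. An encoder is a Lipschitz map $\phi:Q_d\to\mathbb{R}$, and a decoder is a Lipschitz map $\psi:\mathbb{R}\to\mathbb{R}^d$. For $\Lambda\ge1$, set

$$\mathcal{E}^{\mathrm{Lip}}_d(\Lambda)=\inf_{\mathrm{Lip}(\phi)\,\mathrm{Lip}(\psi)\le\Lambda}\ \int_{Q_d}\|x-\psi(\phi(x))\|^2\,dx. \tag{1}$$

Requiring both maps to be finite ReLU networks defines $\mathcal{E}^{\mathrm{nn}}_d(\Lambda)$, which is therefore at least $\mathcal{E}^{\mathrm{Lip}}_d(\Lambda)$.

In the fusion problem, $X_1,X_2$ are independent uniform points of $Q_3$ and the response is $Y=(X_1+X_2)/\sqrt2$. We write $\mathcal{R}_{\mathrm{joint}}(\Lambda)$ for the infimum of $\mathbb{E}\|Y-\Psi(\Phi(X_1,X_2))\|^2$ over finite ReLU networks with at most two latent coordinates and $\mathrm{Lip}(\Phi|_{Q_3\times Q_3})\,\mathrm{Lip}(\Psi)\le\Lambda$. Restricting to separate encoders $\Phi(x_1,x_2)=(\phi_1(x_1),\phi_2(x_2))$ defines $\mathcal{R}_{\mathrm{sep}}(\Lambda)$.

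## 4 The Sharp Scalar Rate and the Fusion Gap

**Theorem 1** (Sharp scalar rate)**.** *For every integer $d\ge2$ and every $\Lambda\ge1$,*

$$\frac{\Lambda^{-2/(d+1)}}{108000}\ \le\ \mathcal{E}^{\mathrm{Lip}}_d(\Lambda)\ \le\ \mathcal{E}^{\mathrm{nn}}_d(\Lambda)\ \le\ 16d^2\,\Lambda^{-2/(d+1)}. \tag{2}$$

*The upper bound is achieved by ReLU networks with one hidden layer each, $\mathrm{Lip}(\phi)\le\Lambda$, and $\mathrm{Lip}(\psi)\le1$.*

*Proof sketch.* Let $f=\psi\circ\phi$ have risk $D$, and draw three independent inputs $U,V,Z$. With probability at least $1/3$, the code of $Z$ lies between the other two, so $f(Z)\in f([U,V])$. Mark about $\Lambda/\epsilon$ equally spaced points on the segment $[U,V]$. Outside an event of probability at most $D/\epsilon^2$, the point $Z$ is then within $2\epsilon$ of the image of a mark. Marks with error below a small constant can only account for points $Z$ near the segment, which have probability at most $1/6$. The remaining marks form an expected fraction $O(D)$ of the total, and each accounts for volume $O(\epsilon^d)$. Hence

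$$1\lesssim D\epsilon^{-2}+D\Lambda\epsilon^{d-1},$$

and $\epsilon\asymp\Lambda^{-1/(d+1)}$ gives the lower bound.

For the upper bound, round the first $d-1$ coordinates to $n$ levels, read them as the base-$n$ digits of an integer $k$, and transmit $2k+x_d$. Replacing each jump by a ramp of width $n^{-3}$ gives risk $O(n^{-2})$ and Lipschitz product $O(n^{d-2}\cdot n^3)$. The complete arguments are in Appendix A. □

*Remark 2 (Hypotheses used by the lower bound).* The proof uses only that $\phi$ is continuous and that the composition $\psi\circ\phi$ is $\Lambda$-Lipschitz. The two individual Lipschitz constants never appear.

**Corollary 3** (Fusion separation)**.** *There is an absolute constant $c>0$ such that, for every $\Lambda\ge1$,*

$$c\Lambda^{-1/2}\le\mathcal{R}_{\mathrm{sep}}(\Lambda)\le288\,\Lambda^{-1/2},\qquad \mathcal{R}_{\mathrm{joint}}(\Lambda)\le512\,\Lambda^{-2/3}. \tag{3}$$

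*In particular, $\mathcal{R}_{\mathrm{joint}}(\Lambda)/\mathcal{R}_{\mathrm{sep}}(\Lambda)=O(\Lambda^{-1/6})$. The least total latent dimension through which continuous maps reproduce $Y$ almost surely is $3$ for joint encoding and $6$ for separate encoding.*

The deduction from Theorem 1 is that of Anonymous (2026, Appendix C.4) and was already short. Appendix B includes it for completeness.

## 5 Discussion and Conclusion

The exponent $2/(d+1)$ balances two terms of a union bound. The term $D\epsilon^{-2}$ counts inputs reconstructed less accurately than $\epsilon$. The term $D\Lambda\epsilon^{d-1}$ bounds the volume swept out by the image of the badly reconstructed part of a random segment. These correspond to the rounding error and the ramp error of the construction. The lower bound relies on the order of the real line, so it does not address wider bottlenecks or the optimal joint fusion exponent. We have not optimized the constants.

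## A Proof of the Sharp Scalar Rate

### A.1 The lower bound from three random points

Fix a pair with $\mathrm{Lip}(\phi)\,\mathrm{Lip}(\psi)\le\Lambda$, so that $f=\psi\circ\phi$ is $\Lambda$-Lipschitz. Write $e(x)=\|x-f(x)\|$ and $D=\int_{Q_d}e^2$, and put

$$r=\frac1{60},\qquad \epsilon=r\Lambda^{-1/(d+1)}\le r,\qquad N=\left\lceil\frac{\sqrt d\,\Lambda}{\epsilon}\right\rceil\le\frac{2\sqrt d\,\Lambda}{\epsilon}.$$

Let $U,V,Z$ be independent and uniform on $Q_d$, and let $W_k=(1-k/N)U+(k/N)V$ for $1\le k\le N$. Define the events

$$\begin{aligned}
A&=\{e(Z)>\epsilon\},\\
B&=\{\operatorname{dist}(Z,[U,V])\le3r\},\\
C_k&=\{e(W_k)>r\ \text{ and }\ \|Z-f(W_k)\|\le2\epsilon\}.
\end{aligned}$$

**The union bound.** Among any three real numbers, one lies weakly between the other two. By symmetry, $\phi(Z)$ lies weakly between $\phi(U)$ and $\phi(V)$ with probability at least $1/3$. Suppose that this happens and that $A$ fails. The intermediate value theorem gives $w\in[U,V]$ with $\phi(w)=\phi(Z)$, and hence $f(w)=f(Z)$. Some $W_k$ is within $\sqrt d/N\le\epsilon/\Lambda$ of $w$, so

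$$\|Z-f(W_k)\|\le e(Z)+\|f(w)-f(W_k)\|\le2\epsilon.$$

If $e(W_k)>r$, then $C_k$ occurs. Otherwise $\|Z-W_k\|\le2\epsilon+r\le3r$, and $B$ occurs. Therefore

$$\frac13\le\Pr(A)+\Pr(B)+\sum_{k=1}^N\Pr(C_k). \tag{4}$$

**The three probabilities.** Markov's inequality gives $\Pr(A)\le D/\epsilon^2$.

The $3r$-neighborhood of $[U,V]$ lies in a box aligned with the segment, with one side of length $\sqrt d+6r$ and the others of length $6r$. Since $Z$ is independent of $(U,V)$,

$$\Pr(B)\le(\sqrt d+6r)(6r)^{d-1}\le\frac16. \tag{5}$$

One of $U,V$ has weight at least $1/2$ in $W_k$. Conditionally on the other, $W_k$ is uniform on a subcube of $Q_d$ of side at least $1/2$. Thus $\mathbb{E}\,e(W_k)^2\le2^dD$, and $\Pr\{e(W_k)>r\}\le2^dD/r^2$. Given $(U,V)$, the point $Z$ falls within $2\epsilon$ of $f(W_k)$ with probability at most $(4\epsilon)^d$. Using $\Lambda\epsilon^{d+1}=r^{d+1}$, we obtain

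$$\sum_{k=1}^N\Pr(C_k)\le\frac{2\sqrt d\,\Lambda}{\epsilon}\cdot\frac{2^dD}{r^2}\cdot(4\epsilon)^d=16\sqrt d\,(8r)^{d-1}\frac{D}{\epsilon^2}\le\frac{4D}{\epsilon^2}. \tag{6}$$

For the last steps of (5) and (6), note that $(\sqrt d+6r)(6r)^{d-1}$ and $16\sqrt d\,(8r)^{d-1}$ decrease in $d$. At $d=2$ they are below $0.152$ and $3.02$, respectively.

Equation (4) now gives $1/3\le1/6+5D/\epsilon^2$. Hence $D\ge\epsilon^2/30=\Lambda^{-2/(d+1)}/108000$. □

### A.2 The upper bound from a digit encoder

Let $n=\lfloor\Lambda^{1/(d+1)}/2\rfloor$. If $n=0$, the zero maps have risk at most $d\le4d\Lambda^{-2/(d+1)}$. Assume that $n\ge1$, so that $n\ge\Lambda^{1/(d+1)}/4$.

**Encoder.** The ramp $\sigma(t)=\rho(t)-\rho(t-1)$ clips $t$ to $[0,1]$. Define

$$s(t)=\sum_{j=1}^{n-1}\sigma\big(1+n^3(t-j/n)\big),\qquad \phi_0(x)=x_d+2\sum_{i=1}^{d-1}n^{i-1}s(x_i). \tag{7}$$

The $j$th summand of $s$ rises from $0$ to $1$ on $(j/n-n^{-3},\,j/n)$. These intervals are disjoint and have total length at most $n^{-2}$. Hence $s$ is $n^3$-Lipschitz, and $s(t)=\lfloor nt\rfloor$ for all $t\in[0,1)$ outside them. Adding the Lipschitz constants of the terms in (7) gives $\mathrm{Lip}(\phi_0)\le2dn^{d+1}$.

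**Decoder.** Each integer $m$ with $0\le m<2n^{d-1}$ has a unique expansion $m=b+2\sum_{i=1}^{d-1}n^{i-1}j_i$, where $b\in\{0,1\}$ and $j_i\in\{0,\dots,n-1\}$. Put $p_m=(j_1/n,\dots,j_{d-1}/n,\,b)\in Q_d$, and interpolate linearly between the values $\psi_0(m)=p_m$:

$$\psi_0(t)=p_0+\sum_{m=0}^{2n^{d-1}-2}(p_{m+1}-p_m)\,\sigma(t-m). \tag{8}$$

This map takes values in $Q_d$, and it is $\sqrt d$-Lipschitz because $\|p_{m+1}-p_m\|\le\sqrt d$. Since $x_d=\rho(x_d)-\rho(-x_d)$, both $\phi_0$ and $\psi_0$ are ReLU networks with one hidden layer.

**Risk and budget.** Outside a subset of $Q_d$ of measure at most $(d-1)n^{-2}$, we have $s(x_i)=\lfloor nx_i\rfloor$ for every $i<d$. For such $x$, we have $\phi_0(x)=m+x_d$, where $m$ is the even integer with digits $j_i=\lfloor nx_i\rfloor$. Therefore

$$\psi_0(\phi_0(x))=(1-x_d)p_m+x_dp_{m+1}=\left(\frac{\lfloor nx_1\rfloor}{n},\dots,\frac{\lfloor nx_{d-1}\rfloor}{n},\,x_d\right).$$

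The squared error is at most $(d-1)n^{-2}$ at these points and at most $d$ elsewhere. The risk is thus at most

$$\frac{d-1}{n^2}+\frac{d(d-1)}{n^2}\le\frac{d^2}{n^2}\le16d^2\Lambda^{-2/(d+1)}.$$

Finally, set $\phi=\sqrt d\,\phi_0$ and $\psi(t)=\psi_0(t/\sqrt d)$, which leaves the composition unchanged. Then $\mathrm{Lip}(\psi)\le1$, and $d^{3/2}\le2^d$ gives

$$\mathrm{Lip}(\phi)\le2d^{3/2}n^{d+1}\le(2n)^{d+1}\le\Lambda.$$

Together with Appendix A.1, this proves Theorem 1. □

## B Proof of the Fusion Separation

Let $(\phi^{(d)},\psi^{(d)})$ be the pair constructed in Appendix A.2.

**Separate encoding.** One modality, say the first, has at most one latent coordinate. If it has none, give it a constant coordinate that the decoder ignores. For fixed $x_2$, the encoder $\phi_1$ and the decoder $t\mapsto\sqrt2\,\Psi(t,\phi_2(x_2))-x_2$ have Lipschitz product at most $\sqrt2\Lambda$. Their reconstruction risk on $Q_3$ is twice the prediction risk conditional on $X_2=x_2$. Averaging over $x_2$ and applying Theorem 1 gives

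$$\mathcal{R}_{\mathrm{sep}}(\Lambda)\ge\tfrac12\,\mathcal{E}^{\mathrm{Lip}}_3(\sqrt2\Lambda)\ge c\Lambda^{-1/2}.$$

For the upper bound, encode each modality by $\phi^{(3)}$ and decode by $(\psi^{(3)}(h_1)+\psi^{(3)}(h_2))/\sqrt2$. The concatenated encoder is $\Lambda$-Lipschitz and the decoder is $1$-Lipschitz. Since $\frac12\|a+b\|^2\le\|a\|^2+\|b\|^2$, the risk is at most $2\cdot144\,\Lambda^{-1/2}$.

**Joint encoding.** Put $S=(X_1+X_2)/2$. Encode by $(S_1,\phi^{(2)}(S_2,S_3))$ and decode by $\sqrt2\,(h_1,\psi^{(2)}(h_2))$. The Lipschitz constants are at most $\Lambda/\sqrt2$ and $\sqrt2$. The coordinates $S_2,S_3$ are independent with triangular densities bounded by $2$, so their joint density on $Q_2$ is at most $4$. The risk is therefore at most $2\cdot4\cdot64\,\Lambda^{-2/3}$.

**Exact factorization.** A continuous predictor that equals $Y$ almost surely equals $(x_1+x_2)/\sqrt2$ on all of $Q_3\times Q_3$. Its encoder is then injective in each modality when the other is fixed. By invariance of domain (Brouwer, 1912), no nonempty open subset of $\mathbb{R}^3$ admits a continuous injection into $\mathbb{R}^m$ with $m<3$. A joint encoder thus needs three coordinates, and a separate encoder needs three per modality. Transmitting $Y$ and transmitting $(X_1,X_2)$ attain these two bounds. This proves Corollary 3. □
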